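# The Number of Inference Calls Needed to Train Deep Structured Prediction Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many inference calls are needed to find an $\epsilon$-stationary point of a max-margin structured prediction objective with smooth nonconvex scores. With $n$ examples the answer is $\min\{\epsilon^{-4},\sqrt n\,\epsilon^{-3},n\epsilon^{-8/3}\}$, up to factors polylogarithmic in the parameters and the number of outputs. The $\epsilon^{-3}$ rate of the smoothed prox-linear method is therefore optimal in one range of $n$ and can be beaten at high accuracy. The new algorithm uses only marginal inference. The lower bound holds for randomized learners and for every finite-precision oracle that aggregates over outputs as semiring inference algorithms do. We also show that the black box has a price: a learner that reads the potentials needs only $\widetilde O(\epsilon^{-5/2})$ passes through the network.

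## 1 Introduction

Fitting a deep max-margin structured predictor to $n$ examples leads to the problem

$$\min_{w\in\mathbb R^d}\Big[F(w):=\frac1n\sum_{i=1}^n\max_{y\in\mathcal Y}\psi_i(y;w)\Big].\tag{1}$$

The output set $\mathcal Y$ is finite and usually very large, and the augmented scores $\psi_i$ are smooth but nonconvex in $w$. The learner handles the maximum through an inference algorithm, so the cost of training is counted in inference calls.

Pillutla et al. (2019) formalized this cost through their max, top-$K$ and exp oracles. The stochastic subgradient method reaches an $\epsilon$-stationary point in $O(\epsilon^{-4})$ calls. By smoothing inference inside the prox-linear method, they reduced this to $\widetilde O(n\epsilon^{-2}+\sqrt n\,\epsilon^{-3})$. Their framework raises three questions. Is this the best use of a smooth oracle? Could a better oracle be designed? Is anything lost by treating inference as a black box?

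**A Faster Algorithm.** We show that $\widetilde O(n\epsilon^{-8/3})$ calls to the exp oracle suffice. When a Gibbs distribution moves little in Hellinger distance, its covariance changes appreciably in few directions. A preconditioner can then be carried along an accelerated method at polylogarithmic amortized cost.

**A Lower Bound for Inference Oracles.** The best of the three rates above is optimal for each $n$. This remains true for top-$K$ lists, samples, higher moments and any other oracle whose answers can be merged over parts of $\mathcal Y$.

**Beyond the Black Box.** A learner with access to the potentials can reuse one random sketch of the Jacobian over many prox-linear steps. It attains the rate $\epsilon^{-5/2}$, which the lower bound rules out for inference oracles.

Sec. 2 gives the setting and states the results. Sec. 3 analyzes the algorithm, Sec. 4 proves the lower bound, and Sec. 5 treats access to the potentials.

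### 1.1 Related Work

**Table 1.** Number of single-example calls, up to logarithmic factors. Here $N=L\Delta/\epsilon^2$, $\kappa=G^2/\epsilon^2$ and $H=\log\lvert\mathcal Y\rvert$ (see Sec. 2).

| Access | Result | Calls | Order in $\epsilon$ |
|---|---|---|---|
| max oracle | Davis and Drusvyatskiy (2019) | $N\kappa$ | $\epsilon^{-4}$ |
| exp oracle | Pillutla et al. (2019) | $N(n+\sqrt{nH\kappa})$ | $\epsilon^{-3}$ |
| exp oracle | Thm. 2 | $nN(H^2\kappa)^{1/3}$ | $\epsilon^{-8/3}$ |
| any mergeable oracle | Thm. 3 (lower bound) | $N\min\{\kappa,\sqrt{n\kappa},n\kappa^{1/3}\}$ | $\epsilon^{-8/3}$ |
| potentials | Thm. 4 | $n(NH^{5/8}\kappa^{1/4}+H^{3/4}\kappa^{1/2})$ | $\epsilon^{-5/2}$ |

**Composite and Minimax Optimization.** The rate $\epsilon^{-3}$ goes back to Drusvyatskiy and Paquette (2019); see also Thekumparampil et al. (2019). It is optimal for general nonconvex-concave problems (Wu, Gu and Yang, 2026; Pan et al., 2026), whose finite-sum complexity is given by Wu et al. (2026). Li and Pan (2026) settle weakly convex minimization with subgradient oracles. Those lower bounds do not apply to (1) with smooth inference. The known rate $\epsilon^{-5/2}$ of Lin et al. (2020) concerns a weaker, primal-dual notion of stationarity.

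**Matrix Games.** Karmarkar et al. (2026a) solve ball-simplex games with $\widetilde O(\epsilon^{-2/3})$ matrix-vector products, which is optimal (Kornowski and Shamir, 2024; Wu and Fang, 2026). This is the closest work to Sec. 3, and we take from it the proximal method with several anchors and the amortized reuse of a model. Their method works with vectors indexed by all rows, here all outputs. The exp oracle does not provide these, so we track the Hessian instead.

Inside the prox-linear method, their solver would suggest $\epsilon^{-8/3}$ passes in the model of Thm. 4. To go below this, we combine the reuse of a sketch, as in Karmarkar et al. (2026b) for a fixed matrix, with lazy updates in the spirit of Doikov et al. (2023). Stability of the softmax Hessian on a ball was exploited by Carmon et al. (2020b). Cube-root rates for quadratics of bounded trace appear in Liu et al. (2023).

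**Lower Bound Techniques.** Our instance is a chain of stages (Carmon et al., 2020a) whose links are spread over the examples (Woodworth and Srebro, 2016; Han et al., 2024). As in Wu et al. (2026), the total force on the links is bounded independently of the number of stages. We hide the links by pointer chasing (Nisan and Wigderson, 1993), in place of a random rotation. Codes were used to embed such problems in continuous ones by Babichenko and Rubinstein (2017).

### 1.2 Notation

Norms are Euclidean unless indicated. The Bregman divergence of $A$ is $B_A(x,x')=A(x)-A(x')-\langle\nabla A(x'),x-x'\rangle$. The letters $c,C$ denote absolute constants in bounds. "Polynomial" means polynomial in $n,d,N,\kappa,H$, and $\widetilde O$ hides powers of their logarithms. "With high probability" allows an arbitrarily small inverse-polynomial failure probability.

## 2 Deep Structured Prediction and Inference Oracles

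### 2.1 Scores and Stationarity

We assume throughout that

- each $\psi_i(y;\cdot)$ has an $L$-Lipschitz gradient;
- $\|\nabla\psi_i(y;w)-\nabla\psi_j(y';w)\|\le G$ for all $i,j,y,y',w$;
- $F(0)-\inf F\le\Delta$.

A ridge penalty is covered by adding it to every score. We set $N=L\Delta/\epsilon^2$, $\kappa=G^2/\epsilon^2$ and $H=\log|\mathcal Y|$, and take all three to be at least 1. The prox-linear model at $w$ is

$$F(v;w)=\frac1n\sum_i\max_y\big\{\psi_i(y;w)+\langle\nabla\psi_i(y;w),v-w\rangle\big\}+\frac L2\|v-w\|^2 .$$

Let $w^+$ be its minimizer. The point $w$ is *$\epsilon$-stationary* if the prox-gradient $L(w-w^+)$ has norm at most $\epsilon$. Up to constants, this norm equals that of the gradient of the Moreau envelope (Drusvyatskiy and Paquette, 2019, Sec. 4).

### 2.2 Inference Oracles

As in the prox-linear method of Pillutla et al., inference is run on the linearized scores. Given $i,w,v$ and $\mu>0$, the *exp oracle* returns the value and the gradient in $v$ of

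$$\mu\log\sum_y\exp\Big(\big(\psi_i(y;w)+\langle\nabla\psi_i(y;w),v-w\rangle\big)/\mu\Big).$$

The max oracle is the case $\mu=0$. The lower bound covers a much larger class.

**Definition 1.** An inference oracle takes an example $i$, a point $w$ and possibly other arguments, and returns one of a set of valid answers. It is *$b$-mergeable* if, for every partition of $\mathcal Y$, a valid answer can be computed from the query and one $b$-bit summary per part. The summary of a part may depend on the query and on the scores $\psi_i(y;\cdot)$ of that part in an arbitrarily small neighborhood of $w$. A learner must succeed whichever valid answers it receives.

Merging is the addition operation of semiring inference (Aji and McEliece, 2000). For the exp oracle, each part reports its own log-partition value and gradient, and a softmax combines them. Suppose all numbers involved, including $1/\mu$, are at most $2^{b_0}$ in size, and errors of $2^{-b_0}$ are allowed. Then this oracle is $O(d(b_0+\log d))$-mergeable. Top-$K$ lists, Gibbs samples and covariances are mergeable in the same way, with $b$ polynomial in $d$, $b_0$ and $K$.

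### 2.3 Main Results

**Theorem 2.** *A randomized algorithm finds an $\epsilon$-stationary point with probability at least $3/4$ using $\widetilde O\big(nN(H^2\kappa)^{1/3}\big)$ calls to the exp oracle.*

**Theorem 3.** *Let $N\ge C$, $\kappa\ge C\log^3(N\kappa)$ and $b\ge2$. Suppose a randomized learner uses a $b$-mergeable oracle and finds an $\epsilon$-stationary point of every instance with probability at least $1/2$. Then it needs*

$$\frac{c\,N}{\log^2(N\kappa)}\,\min\big\{\kappa,\ \sqrt{n\kappa},\ n\kappa^{1/3}\big\}$$

*calls. This holds already for instances with $H=O(\log(N\kappa b))$ and $d\le(N\kappa)^{C}\log b$.*

Since $d$ depends only logarithmically on $b$, the summaries may have any length polynomial in $d$.

For the third result, a *pass* at $w$ is one forward and one reverse sweep of automatic differentiation over the data. Given a direction $u$ and distributions $p_i$ on $\mathcal Y$, it returns all scores $\psi_i(y;w)$, all derivatives $\langle\nabla\psi_i(y;w),u\rangle$, and the vector $\frac1n\sum_{i,y}p_{iy}\nabla\psi_i(y;w)$. In a graphical model these tables are stored as potentials.

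**Theorem 4.** *A randomized algorithm finds an $\epsilon$-stationary point with probability at least $3/4$ using $\widetilde O\big(NH^{5/8}\kappa^{1/4}+H^{3/4}\kappa^{1/2}\big)$ passes.*

### 2.4 The Prox-Linear Reduction

Both algorithms use the standard prox-linear loop. Put $\mathrm{gap}(w)=F(w)-F(w^+;w)$, $\delta=\epsilon^2/(32L)$ and $N'=\lceil32N\rceil$.

**Lemma 5.** *Let $w_0=0$, and let $w_{k+1}$ minimize $F(\cdot\,;w_k)$ to accuracy $\delta$ for $k<N'$. Then $\sum_k\mathrm{gap}(w_k)\le2N'\delta$, a uniformly chosen $w_k$ is $\epsilon$-stationary with probability at least $7/8$, and $\sum_k\|w_{k+1}-w_k\|=O(N\epsilon/L)$.*

*Proof.* Since $F\le F(\cdot\,;w_k)$, we have $\mathrm{gap}(w_k)\le F(w_k)-F(w_{k+1})+\delta$. Summing and using $\Delta\le N'\delta$ gives the first claim. Strong convexity gives $\mathrm{gap}(w)\ge\frac L2\|w-w^+\|^2$, so a point that is not $\epsilon$-stationary has gap above $16\delta$. Markov's inequality gives the second claim. The third follows from $\|w_{k+1}-w_k\|\le\sqrt{2\,\mathrm{gap}(w_k)/L}+\sqrt{2\delta/L}$ and Cauchy-Schwarz. ∎

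The second claim also holds if the accuracy is $\delta$ in expectation. After a common linear term is absorbed into the quadratic, each model is a structural SVM with features of norm at most $G$. The stochastic subgradient method solves it in $O(\kappa)$ calls (Lacoste-Julien et al., 2012). Casimir-SVRG takes $\widetilde O(n+\sqrt{nH\kappa})$ calls in expectation (Pillutla et al., 2019). Together with Thms. 2 and 3, this gives the complexity for all $n$.

**Corollary 6.** *In the range of Thm. 3, and up to logarithmic factors and powers of $H$, the number of inference calls needed for (1) is $N\min\{\kappa,\sqrt{n\kappa},n\kappa^{1/3}\}$. The optimal method is Thm. 2 for $n\le\kappa^{1/3}$, prox-linear Casimir-SVRG for $\kappa^{1/3}\le n\le\kappa$, and the stochastic subgradient method for $n\ge\kappa$.*

We now smooth and normalize the model at $w$. Let $\mu=\delta/(2H)$, $v=w+(\mu/G)x$, $a_{iy}=\nabla\psi_i(y;w)/G$ and $b_{iy}=\psi_i(y;w)/\mu$. Define

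$$\Phi(x)=A(x)+\frac\lambda2\|x\|^2,\qquad A(x)=\frac1n\sum_i\log\sum_ye^{\langle a_{iy},x\rangle+b_{iy}},\qquad\lambda=\frac1{64H\kappa}.\tag{2}$$

Then $\|a_{iy}-a_{iy'}\|\le1$ and $0\le\mu\Phi(x)-F(v;w)\le\mu H$. It therefore suffices to minimize $\Phi$ to accuracy 1. The initial gap $D_k=\Phi(0)-\min\Phi$ of the $k$th model is at most $\mathrm{gap}(w_k)/\mu+H$, so

$$\sum_kD_k\le5N'H.\tag{3}$$

## 3 A Cube-Root Algorithm for the Exp Oracle

**Proposition 7.** *Let $\rho\ge\lambda$ and $D=\Phi(0)-\min\Phi$ be polynomially bounded. With high probability, $\Phi$ can be minimized to accuracy 1 with $\widetilde O\big(\sqrt{\rho/\lambda}+(1+D)/\rho\big)$ evaluations of $\nabla A$.*

*Proof of Thm. 2.* One evaluation of $\nabla A$ costs $n$ calls. By (3), all models together need $\widetilde O(N\sqrt{\rho/\lambda}+NH/\rho)$ evaluations. Take $\rho=(H^2\lambda)^{1/3}$ and apply Lemma 5. ∎

The rest of this section proves Prop. 7. The first term counts proximal steps of weight $\rho$. The second is the total cost of keeping a preconditioner up to date.

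### 3.1 Stability of the Hessian

Let $p_i(x)$ be the Gibbs distribution of example $i$ in (2). The Hessian $\nabla^2A(x)$ is the average over $i$ of the covariance of $a_{iy}$ under $p_i(x)$. Define

$$h(x,x')^2=\frac1n\sum_{i,y}\Big(\sqrt{p_{iy}(x)}-\sqrt{p_{iy}(x')}\Big)^2 .$$

The function $h$ satisfies the triangle inequality. Also $h^2\le B_A$, because $B_A$ is an average of Kullback-Leibler divergences.

**Lemma 8.** *For all $x,x'$:*

*(i) $\operatorname{tr}\nabla^2A(x)\le1$ and $\nabla^2A(x)\preceq e^{\|x-x'\|}\nabla^2A(x')$.*

*(ii) There is $Z\succeq0$ with $\operatorname{tr}Z\le h(x,x')^2$ such that $\nabla^2A(x)\preceq(1+\theta)\nabla^2A(x')+\frac2\theta Z$ for all $\theta\in(0,1]$.*

*Proof.* By averaging, it is enough to treat $n=1$. Write $p,p'$ for the two distributions and let $\bar a_y=a_y-\mathbb E_{p'}a$, so $\|\bar a_y\|\le1$. Then

$$\nabla^2A(x')=\sum_yp'_y\bar a_y\bar a_y^\top,\qquad\nabla^2A(x)\preceq\sum_yp_y\bar a_y\bar a_y^\top .$$

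Part (i) follows since $p_y\le e^{\|x-x'\|}p'_y$. For (ii), use $p_y\le(1+\theta)p'_y+\frac2\theta(\sqrt{p_y}-\sqrt{p'_y})^2$ and take $Z=\sum_y(\sqrt{p_y}-\sqrt{p'_y})^2\bar a_y\bar a_y^\top$. ∎

Let $Q(x)=\nabla^2A(x)+\rho I$. A matrix $M$ is *$\gamma$-accurate at $x$* if $e^{-\gamma}M\preceq Q(x)\preceq e^\gamma M$. By part (ii), moving from $x$ to $x'$ spoils $M$ in only about $h^2/\rho$ directions, and the power method can find them. The next lemma makes this precise; its proof is in Appendix A.

**Lemma 9 (Repair).** *Let $1/\theta=\widetilde O(1)$ and $\gamma+5\theta\le1$. From a matrix that is $\gamma$-accurate at $x$, one can compute a matrix that is $(\gamma+5\theta)$-accurate at $x'$ with $\widetilde O(1+h(x,x')^2/\rho)$ evaluations of $\nabla A$. A $5\theta$-accurate matrix can be computed from scratch with $\widetilde O(1+1/\rho)$ evaluations. Both procedures succeed with high probability.*

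### 3.2 Outer Loop Convergence Analysis

We need an accelerated method whose Gibbs distributions move little on every dyadic time scale. We use a primal form of the multi-point proximal method of Karmarkar et al. (2026a). A *phase* has $T=2^J$ steps. Put

$$\alpha=\frac{T}{8(J+1)},\qquad\alpha_\ell=2^{-\ell}\alpha\ \ (0\le\ell\le J),\qquad s=\sum_\ell\alpha_\ell .$$

Changing $\rho$ by a constant factor, we choose $J$ so that $\rho=\lambda(1+s)^2$. Then $T=\widetilde O(\sqrt{\rho/\lambda})$.

The phase produces pairs $(x_t,z_t)$, starting from $z_0=x_0$. At level $\ell$, cut $\{1,\dots,T\}$ into consecutive blocks of length $2^\ell$. The *anchor* $(\bar x_t^\ell,\bar z_t^\ell)$ is the average of the pairs over the block preceding that of $t$. In the first block it is $(x_0,z_0)$. Thus $\bar x^0_t=x_{t-1}$ and $\bar x^J_t=x_0$. Step $t$ solves

$$z_t-x_t=\sum_\ell\alpha_\ell(x_t-\bar x_t^\ell),\qquad\nabla A(x_t)+\lambda z_t=\lambda\sum_\ell\alpha_\ell(\bar z_t^\ell-z_t)+e_t\tag{4}$$

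with a small residual $e_t$. Eliminating $z_t$ shows that this is one proximal step on $A$:

$$\nabla A(x_t)+\rho(x_t-c_t)=e_t,\qquad c_t=\frac1{(1+s)^2}\sum_\ell\alpha_\ell\big((1+s)\bar x_t^\ell+\bar z_t^\ell\big).\tag{5}$$

Define the movement $W_t^\ell=B_A(\bar x_t^\ell,x_t)+\frac\lambda2\|\bar z_t^\ell-z_t\|^2$.

**Lemma 10.** *Suppose $\Phi(x_0)-\min\Phi\le D$ and $\|e_t\|^2\le\lambda/4$ for all $t$. Let $\bar D=(J+1)(D+1)$. Then*

$$\text{(i)}\ \ \frac1T\sum_t\big(\Phi(x_t)-\min\Phi\big)\le\frac D4+\frac18,\qquad\qquad\text{(ii)}\ \ \sum_{t,\ell}2^{-\ell}W_t^\ell\le\bar D.$$

*Proof.* Let $x^*$ minimize $\Phi$, and write $g_t=\nabla A(x_t)$ and $g^*=\nabla A(x^*)=-\lambda x^*$. The function $V(x,z)=B_A(x,x^*)+\frac\lambda2\|z-x^*\|^2$ is convex, and $V(x,x)=\Phi(x)-\min\Phi$. For any nonnegative convex $U$, Jensen's inequality on each block gives

$$\sum_{t,\ell}\alpha_\ell\big(U(\bar x_t^\ell,\bar z_t^\ell)-U(x_t,z_t)\big)\le\sum_\ell\alpha_\ell2^\ell\,U(x_0,z_0)=\frac T8U(x_0,z_0).\tag{6}$$

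Take the inner product of the second equation of (4) with $z_t-x^*$, and use the first equation to expand $\langle g_t-g^*,z_t-x^*\rangle$. With $V_t=V(x_t,z_t)$, the three-point identities for $B_A$ and for the squared norm give

$$\langle g_t-g^*,x_t-x^*\rangle+\lambda\|z_t-x^*\|^2+\sum_\ell\alpha_\ell\big(W_t^\ell+V_t-V(\bar x_t^\ell,\bar z_t^\ell)\big)=\langle e_t,z_t-x^*\rangle .$$

The first term is at least $B_A(x_t,x^*)$. The right side is at most $\frac18+\frac\lambda2\|z_t-x^*\|^2$. Summing over $t$ and applying (6),

$$\sum_tV_t+\sum_{t,\ell}\alpha_\ell W_t^\ell\le\frac T8(D+1)=\alpha\bar D.$$

This proves (ii). Next, the inner product of the first equation of (4) with $x_t-x^*$ gives

$$\|x_t-x^*\|^2\le\|z_t-x^*\|^2+\sum_\ell\alpha_\ell\big(\|\bar x_t^\ell-x^*\|^2-\|x_t-x^*\|^2\big).$$

By (6) again, $\sum_tV(x_t,x_t)\le\sum_tV_t+TD/8$. This proves (i). ∎

Restarting from the average of the $x_t$, we reach accuracy 1 after $O(\log(2+D))$ phases.

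### 3.3 Inner Loop Complexity

Let $E(c)=\min_x\{A(x)+\frac\rho2\|x-c\|^2\}$, with minimizer $\operatorname{prox}(c)$. Using $\nabla E(c)=\rho(c-\operatorname{prox}(c))=\nabla A(\operatorname{prox}(c))$, direct expansion gives

$$B_E(c,c')=B_A(\operatorname{prox}(c),\operatorname{prox}(c'))+\frac1{2\rho}\|\nabla E(c)-\nabla E(c')\|^2 .\tag{7}$$

Fix a sufficiently small inverse-polynomial $\tau$. Call $x$ a *solution for $c$* if $\|\nabla A(x)+\rho(x-c)\|\le\rho\tau$. This can be checked with one gradient, and it implies $\|x-\operatorname{prox}(c)\|\le\tau$. The following procedure moves from one center to the next.

> **Walk**$(c,c',x,M)$, where $x$ is a solution for $c$ and $M$ is accurate at $x$.
>
> 1. Run $\widetilde O(1)$ projected gradient steps in the $M$-norm on $A+\frac\rho2\|\cdot-c'\|^2$, over the Euclidean ball of radius 2 around $x+c'-c$. If the result is a solution for $c'$, return it.
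> 2. Otherwise let $c''=(c+c')/2$ and $x''=\text{Walk}(c,c'',x,M)$.
> 3. Repair $M$ at $x''$ to obtain $M''$, and return $\text{Walk}(c'',c',x'',M'')$.

**Lemma 11.** *Let $M$ be $\gamma$-accurate at $x$, with $\gamma+5\theta\lceil\log_2(1+\|c-c'\|)\rceil\le1$. With high probability, Walk returns a solution for $c'$ after $\widetilde O(1+B_E(c,c')/\rho)$ evaluations of $\nabla A$.*

*Proof.* We first show that Step 1 succeeds if $M$ is 1-accurate and $B_E(c,c')\le\rho/2$. By (7), $\|\nabla E(c)-\nabla E(c')\|\le\rho$, so the ball contains $\operatorname{prox}(c')$. By (7) and Lemma 8(ii) with $\theta=1$, the matrices $Q(\operatorname{prox}(c))$ and $Q(\operatorname{prox}(c'))$ agree within a factor 2. By Lemma 8(i), $Q$ is then within a constant factor of $M$ on the whole ball. Projected gradient with a suitable constant step therefore converges to $\operatorname{prox}(c')$ at a constant linear rate.

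Since $B_E(c,c')\le\frac\rho2\|c-c'\|^2$, Step 1 succeeds on segments of length at most 1. The recursion depth is thus at most $\lceil\log_2(1+\|c-c'\|)\rceil$, and every matrix used is 1-accurate.

Let $\varphi(u)=E(c+u(c'-c))$. The divergence $B_E$ between the ends of a subsegment $[u_1,u_2]$ equals $\int_{u_1}^{u_2}(u-u_1)\varphi''(u)\,du$. The divergences of disjoint subsegments therefore sum to at most $B_E(c,c')$. Hence Step 1 fails at most $2B_E(c,c')/\rho$ times at each depth.

By (7), each repair has $h(x,x'')^2=O(B_E(c,c'')+\tau^2)$, with $c,c''$ the centers of that recursive call. By Lemma 9, the repairs at each depth cost $\widetilde O(B_E(c,c')/\rho)$ in total. ∎

### 3.4 Total Complexity

*Proof of Prop. 7.* Consider one phase that begins with gap at most $D$. First take $\lceil1/\rho\rceil$ gradient steps on the 2-smooth function $\Phi$, and let $x_0$ be the iterate with the smallest gradient. Then $\|\nabla\Phi(x_0)\|^2\le4\rho D$. The point $x_0$ is a solution for $c_0=x_0+\nabla A(x_0)/\rho$.

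We keep one matrix $M^\ell$ per level, accurate at the current anchor $\bar x_t^\ell$. The matrix $M^J$ is computed from scratch. Whenever a block of level $\ell<J$ begins, $M^\ell$ is obtained by repairing $M^{\ell+1}$, with higher levels treated first. Step $t$ sets $x_t=\text{Walk}(c_{t-1},c_t,x_{t-1},M^0)$.

Lemma 10(i) holds for every sequence of solutions, so the distances $\|c_t-c_{t-1}\|$ have an a priori polynomial bound. Every matrix therefore results from a chain of logarithmically many repairs. An inverse-logarithmic $\theta$ keeps all of them 1-accurate.

*Cost of the anchors.* The anchors of levels $\ell$ and $\ell+1$ are constant on a block $\mathcal I$ of level $\ell$. The triangle inequality through $x_t$, averaged over $t\in\mathcal I$, gives

$$h(\bar x^\ell,\bar x^{\ell+1})^2\le2^{1-\ell}\sum_{t\in\mathcal I}\big(W_t^\ell+W_t^{\ell+1}\big).$$

By Lemma 10(ii), the sum over all levels and blocks is at most $6\bar D$. There are fewer than $2T$ blocks, so these repairs cost $\widetilde O(T+\bar D/\rho)$.

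*Cost of the walks.* Put $g_t=\nabla A(x_t)$ and $r_t=g_t+\lambda z_t-e_t$, with $e_0=0$. Then $\|r_0\|^2\le4\rho D$. By (4), Cauchy-Schwarz and Lemma 10(ii),

$$\sum_{t\ge1}\|r_t\|^2\le2\lambda s\sum_{t,\ell}\alpha_\ell W_t^\ell\le2\rho\bar D.$$

Also $\lambda^2\sum_t\|z_t-z_{t-1}\|^2\le2\lambda\bar D$ and $\sum_t\|e_t\|^2\le T\lambda/4\le2\rho\bar D$. Hence $\sum_t\|g_t-g_{t-1}\|^2=O(\rho\bar D)$.

By (5), $x_t=\operatorname{prox}(c_t+e_t/\rho)$. Moving both centers by at most $\tau$ changes $B_E$ by at most $\rho$, since $E$ is $\rho$-smooth and the distances are polynomial. So (7) yields

$$\sum_tB_E(c_{t-1},c_t)\le\sum_t\Big(W_t^0+\frac{\|g_t-g_{t-1}\|^2}{2\rho}+\rho\Big)=O(\bar D+T\rho).$$

By Lemma 11, the walks cost $\widetilde O(T+\bar D/\rho)$. Summing over the logarithmically many phases completes the proof. ∎

**Remark 12 (Rounding).** Oracle errors of size $2^{-\widetilde O(1)}$ in the normalization (2) do no harm. The power method and Step 1 of Walk have polylogarithmic length, polynomial Lipschitz constants, and tests with slack. The initial gradient steps are nonexpansive. All other errors enter through $e_t$. The algorithm therefore runs with a mergeable oracle.

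## 4 A Lower Bound for Inference Oracles

The hard instance has $K$ stages, to be completed in order. Completing a stage requires following $P$ chains of length about $T$. Each link belongs to a random example and is hidden among many decoys, so crossing it takes about $n$ calls. The bound on the gradients allows $PT^3\approx\kappa$, and spreading the links evenly requires $PT\gtrsim n$. These two constraints produce the three regimes.

### 4.1 The Hard Instance

Fix integers $K,P,T,m$. Put $r=1/10$, $c_0=10^{-4}$, $\Gamma=7\sqrt{PT^3}$ and $\xi=c_0/(2\Gamma)$. Choose unit vectors $u_\nu$, $\nu\in\mathbb Z_m^2$, whose pairwise inner products are at most $\xi$ in absolute value. Random sign vectors achieve this in dimension $d_0=O(\xi^{-2}\log m)$.

The variable $x$ has a component $x_{k,p,t}\in\mathbb R^{d_0}$ for each stage $k\le K$, chain $p\le P$ and position $t\le3T$. We write $x_k$ for the block of stage $k$.

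**The Hidden Path.** For each $(k,p)$, draw independent uniform *pointers* $j_0,\dots,j_{3T}\in\mathbb Z_m$ and *owners* $o_1,\dots,o_{3T-1}\in\{1,\dots,n\}$. We suppress the indices $k,p$ on these. Let $\nu_t=(j_{t-1},j_t)$.

The *target* $e_k$ has components $u_{\nu_t}/\sqrt{3PT}$. The *entry vector* $\iota_k$ equals $3e_k$ on the positions $t\le T$ and zero elsewhere. Thus $\|e_k\|=\langle\iota_k,e_k\rangle=1$ and $\|\iota_k\|=\sqrt3$.

**The Tables.** For each example $i$ and each *link* $(k,p,t)$ with $t<3T$, there is a table $X_{i,k,p,t}:\mathbb Z_m\to\mathbb Z_m\times\{0,1\}$. Its entries are independent and uniform, except for the *planted entry* at $j_t$. That entry is $(j_{t+1}-j_{t-1},1)$ if $i=o_t$. Otherwise it is $(s,0)$ with $s$ uniform.

**The Scores.** An output is a tuple $y=(k,p,t,j',j,\pm)$. If $X_{i,k,p,t}(j)=(s,f)$, define the linear form

$$\ell_{iy}(x)=\pm f\,\Gamma\big(\langle u_{(j',j)},x_{k,p,t}\rangle-\langle u_{(j,j'+s)},x_{k,p,t+1}\rangle\big).$$

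The scores are $\psi_i(y;x)=S(x)+\ell_{iy}(x)$ for a common smooth function $S$. Then $F=S+\Omega$, where $\Omega=\frac1n\sum_i\max_y\ell_{iy}$ is a seminorm.

To define $S$, fix three smooth nonincreasing functions with bounded first and second derivatives:

- $\sigma$ equals 1 on $[0,r]$ and 0 on $[2r,\infty)$;
- $\beta$ is constant near 0, vanishes on $[3r,\infty)$, and has $\beta'\le-2-6\sup|\sigma'|$ on $[r,2r]$;
- $\phi:\mathbb R\to[-3,3]$ has $|\phi'|\le1$, and $\phi(u)=-u$ on $[-2,2]$.

With $d_k=\|x_k-e_k\|$, $\sigma_k=\sigma(d_k)$ and $\omega_k=(1-\sigma_k)\prod_{l<k}\sigma_l$, set

$$S(x)=\frac12\|x\|^2-\sum_k\beta(d_k)+\sum_k\omega_k\,\phi(\langle\iota_k,x_k\rangle).$$

The second term rewards completed stages. The third pushes the first incomplete stage along its entry vector. Note that $\sum_k\omega_k\le1$.

**Lemma 13.**

*(i) $S$ is $L_0$-smooth for an absolute constant $L_0\ge1$, and $F(0)-\inf F=O(K)$.*

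*(ii) Every $g\in\partial\Omega(x)$ satisfies $\langle g,x\rangle=\Omega(x)$ and $\sum_k|\langle g_k,e_k\rangle|\le c_0$.*

*(iii) With probability at least $1-nKe^{-PT/n}$, we have $\Omega(x)\ge|\langle\iota_k-e_k,x_k\rangle|$ for all $x$ and $k$.*

*Proof.* (i) Smoothness is checked in Appendix B. We have $F(0)=0$ and $F\ge-K\beta(0)-3$.

(ii) The first identity holds for any seminorm. Since $g$ is a convex combination of forms $\ell_{iy}$, each supported on one stage, it remains to bound one form at $e_k$. Suppose $f=1$.

If $j\ne j_t$, neither of its two codewords is on the path. If $j=j_t$, then $i=o_t$ and $s=j_{t+1}-j_{t-1}$, so $(j',j)=\nu_t$ holds exactly when $(j,j'+s)=\nu_{t+1}$. In all cases the two codeword inner products are both 1 or both at most $\xi$ in size. The form is therefore at most $2\Gamma\xi=c_0$ in size.

(iii) By the Chernoff bound, with the stated probability no example owns more than $6PT/n$ links of any stage. Let $\zeta_{p,t}=\langle u_{\nu_t},x_{k,p,t}\rangle$. For each link, $\Gamma|\zeta_{p,t+1}-\zeta_{p,t}|$ is at most the value of $\max_y\ell_{iy}(x)$ for its owner. Hence $\sum_{p,t}|\zeta_{p,t+1}-\zeta_{p,t}|\le6PT\,\Omega(x)/\Gamma$, and

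$$|\langle\iota_k-e_k,x_k\rangle|=\frac{\big|\sum_p\sum_{t\le T}(2\zeta_{p,t}-\zeta_{p,t+T}-\zeta_{p,t+2T})\big|}{\sqrt{3PT}}\le\frac{2T}{\sqrt{3PT}}\cdot\frac{6PT}{\Gamma}\,\Omega(x)\le\Omega(x).\qquad∎$$

### 4.2 Location of the Stationary Points

**Lemma 14.** *On the event of Lemma 13(iii), every $(c_0/2)$-stationary point $w$, defined with $L=L_0$, satisfies $\|w_K-e_K\|\le3r$.*

*Proof.* Let $x=w^+$, so $\|x-w\|\le c_0$. The optimality condition of the model and the smoothness of $S$ give $g\in\partial\Omega(x)$ with $\|\nabla S(x)+g\|\le c_0$. It suffices to show that $\sigma_k=1$ at $x$ for all $k$.

The block $k$ of $\nabla S(x)$ has the form

$$x_k+\chi_k(x_k-e_k)-\theta_k\iota_k,\qquad\theta_k=\omega_k|\phi'(\langle\iota_k,x_k\rangle)|.$$

The derivative of the third term of $S$ with respect to $\sigma_k$ is at most 6 in size. By the choice of $\beta$, we have $\chi_k\ge0$ always, and $\chi_kd_k\ge2$ when $r\le d_k\le2r$.

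Write $x_k=z_ke_k+x_k^\perp$ with $x_k^\perp\perp e_k$. Taking the inner product of $\nabla S+g$ with $e_k$ and using Lemma 13(ii),

$$\big|(1+\chi_k)(1-z_k)-(1-\theta_k)\big|\le2c_0.\tag{8}$$

In particular $|z_k|\le1+2c_0$. Now take the inner product with $x^\perp$. Lemma 13(ii) gives $\langle g,x^\perp\rangle\ge\Omega(x)-2c_0$. Lemma 13(iii) gives

$$\sum_k\theta_k\langle\iota_k,x_k^\perp\rangle=\sum_k\theta_k\langle\iota_k-e_k,x_k\rangle\le\Omega(x).$$

Hence $\|x^\perp\|^2\le2c_0+c_0\|x^\perp\|$, so $\|x^\perp\|\le0.02$. It follows that $|\langle\iota_k,x_k\rangle|<2$ and $\theta_k=\omega_k$.

Suppose $k$ is the first stage with $\sigma_k<1$. Then $1-\theta_k=\sigma_k$ and $d_k>r$, so $|1-z_k|\ge d_k-0.02\ge0.8\,d_k$. Now (8) gives $0.8(1+\chi_k)d_k\le\sigma_k+2c_0$. If $d_k\le2r$, the left side is at least $1.6$. If $d_k>2r$, it is at least $0.16$ while $\sigma_k=0$. Both cases are impossible. ∎

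### 4.3 Information Gained from the Oracle

**Lemma 15.** *Let $T\ge8\log(100KP)$, $q=K\lfloor nT/8\rfloor$ and $m\ge10^6(nKPT)^2qb$. A $b$-mergeable oracle has valid answers under which any learner making $q$ calls outputs a point with $\|x_K-e_K\|\le3r$ with probability at most $3/100$.*

*Proof.* Fix the coins of the learner. Partition $\mathcal Y$ by links, and answer each call from the summaries. A call to example $i$ then makes each table of that example send a $b$-bit *message*. The message depends on the query, on the table, and on $S$ near the query point.

*The truncated game.* Split the calls into $K$ epochs of equal length, and assign the output to the last epoch. In epoch $k$, call a point *lucky* if $d_l\le3r$ for some $l\ge k$.

Near a point that is not lucky, $S$ equals the function $S_k$ obtained by setting $\sigma_l$ and $\beta(d_l)$ to zero for all $l\ge k$. This function involves only the pointers of earlier stages and the pointers $j_0,\dots,j_T$ of stage $k$. In the truncated game, the messages of epoch $k$ are computed from $S_k$. This game agrees with the true interaction until the first lucky point, so it suffices to bound the probability of a lucky point in it.

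We declare pointers *open* as follows. The pointers $j_0,\dots,j_T$ of stage $k$ open when epoch $k$ begins. During that epoch, $j_{t+1}$ opens after the first call to $o_t$ made while $j_t$ is open. The remaining pointers of the stage open when the epoch ends.

*The ideal game.* Let $\pi$ be the uniform measure on tables. In the ideal game, the path and the values to be planted are drawn as before. Each table generates its next message as if it were drawn from $\pi$ conditioned on its earlier messages. Once its pointer $j_t$ is open, it also conditions on its planted entry, if this is consistent with those messages.

In this game, unopened pointers are uniform and independent of the past. The owner of the link at the last open pointer is uniform among the examples not called since that pointer opened. Each link $t\ge T$ is therefore crossed within $n/2$ calls with conditional probability at most $1/2$.

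To cross the links $T,\dots,2T-1$ in one epoch, at least $3T/4$ of them must be crossed that quickly. This has probability at most $e^{-T/8}$ per chain, by Hoeffding's inequality. So, with probability at least $99/100$, no pointer $j_t$ with $t>2T$ opens before its epoch ends.

If $d_l\le3r$, then by averaging some position $t>2T$ of stage $l$ satisfies $\|\sqrt{3PT}\,x_{l,p,t}-u_{\nu_t}\|^2\le0.27$. Distinct codewords are more than $1.4$ apart, so a point is this close to at most one codeword per position. A lucky point must therefore guess an unopened pointer. The probability of this is at most $(q+1)KPT/m\le1/100$.

*Comparison of the games.* For one table, let $(j,v)$ be the index and value of its planted entry. Let $R$ be the set of tables consistent with its messages at the moment $j$ opens, and let $R'\subseteq R$ be that set at the end.

Given the path and the planted values, the probability of a message sequence is a product over tables. The factor is $\pi(R'\mid X(j)=v)$ in the truncated game and $\pi(R)\,\pi(R'\mid R,X(j)=v)$ in the ideal game. The likelihood ratio is thus the product of the numbers

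$$\varrho=\frac{\pi(X(j)=v\mid R)}{\pi(X(j)=v)}.$$

This formula also covers an inconsistent planted entry, for which $\varrho=0$. The total variation distance is at most the sum over tables of $\mathbb E(1-\varrho)_+$, with the expectation taken in the ideal game.

There, $(j,v)$ is independent of $R$, and its density with respect to the uniform law is at most 2. The entries of a table are independent under $\pi$, so their relative entropies given $R$ sum to at most $\log(1/\pi(R))$. Each message has entropy at most $b$, so $\mathbb E\log(1/\pi(R))\le qb$. The inequalities of Pinsker and Jensen give $\mathbb E(1-\varrho)_+\le\sqrt{2qb/m}$. There are fewer than $3nKPT$ tables, so the distance is at most $1/100$. ∎

### 4.4 Choice of Parameters

*Proof of Thm. 3.* Replace each score by $(L/L_0)\,a^2\psi_i(y;w/a)$ with $a=2L_0\epsilon/(c_0L)$. The new scores are $L$-smooth, and $\epsilon$-stationarity corresponds to $(c_0/2)$-stationarity. The initial gap is $O(K\epsilon^2/L)$, and the gradients differ by $O(\epsilon\sqrt{PT^3})$. The instance is therefore admissible if $K=\lfloor cN\rfloor$ and $PT^3\le\kappa':=c\kappa$.

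Let $\Lambda=\lceil8\log(100N\kappa)\rceil$, and first suppose $n\le\kappa'/(2\Lambda^3)$. Take

$$T=\Big\lfloor\min\big\{(\kappa'/2)^{1/3},\ (\kappa'/(2n\Lambda))^{1/2}\big\}\Big\rfloor,\qquad P=\lceil n\Lambda/T\rceil .$$

Then $T\ge\Lambda$, $PT\ge n\Lambda$ and $PT^3\le n\Lambda T^2+T^3\le\kappa'$. By Lemmas 13–15, a learner with

$$q=K\lfloor nT/8\rfloor\ge cN\min\big\{n\kappa^{1/3},\sqrt{n\kappa/\Lambda}\big\}$$

calls succeeds with probability at most $4/100$ over the random instance.

For larger $n$, use the instance with $n_0=\lfloor\kappa'/(2\Lambda^3)\rfloor\ge1$ examples, each repeated at least $\lfloor n/n_0\rfloor$ times. Each then has weight at least $1/(2n_0)$, so doubling $\Gamma$ preserves Lemma 13(iii). The bound becomes $cNn_0\Lambda\ge cN\kappa/\Lambda^2$.

Finally, $|\mathcal Y|\le6KPTm^2$ and $d=3KPTd_0$, with $m\le(N\kappa)^Cb$. This gives the stated sizes. ∎

## 5 Extension Beyond Black-Box Inference

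A pass returns a number for every output, so Thm. 3 does not apply to it. We use this to store a sketch of the Jacobian. The sketch preconditions every proximal step, whatever the Gibbs distribution, and stays valid until $w$ has moved far.

*Proof of Thm. 4.* We use the normalization (2). For distributions $p=(p_1,\dots,p_n)$, let $\mathcal J_wp=\frac1n\sum_{i,y}p_{iy}a_{iy}$. For $q$ with $\sum_yq_{iy}=0$ for each $i$, put $|q|^2=\frac1n\sum_i\|q_i\|_1^2$.

*The sketch.* At a point $\bar w$, draw $\Xi\in\mathbb R^{k\times d}$ with independent $\mathcal N(0,1/k)$ entries, and compute $\widehat{\mathcal J}=\Xi\mathcal J_{\bar w}$ with $k$ passes. We use the matrix deviation inequality (Liaw et al., 2017). For a symmetric subset $\mathcal T$ of the unit ball with Gaussian width $\mathsf w$, it states that with probability at least $1-2e^{-u^2}$,

$$\sup_{x\in\mathcal T}\big|\|\Xi x\|-\|x\|\big|\le C(\mathsf w+u)/\sqrt k .$$

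Take $\mathcal T=\{\mathcal J_{\bar w}q:|q|\le1\}$. For a standard Gaussian $g$ and a fixed output $y_0$,

$$\mathsf w\le\Big(\frac1n\sum_i\mathbb E\max_y\langle g,a_{iy}-a_{iy_0}\rangle^2\Big)^{1/2}=O(\sqrt H).$$

Thus $k=\widetilde O(H/\rho)$ makes the deviation at most $\sqrt\rho/2$ with high probability. Smoothness gives $\|(\mathcal J_w-\mathcal J_{\bar w})q\|\le(L/G)\|w-\bar w\|\,|q|$. We draw a new sketch whenever the prox-linear iterate has $\|w-\bar w\|>G\sqrt\rho/(2L)$. Then, at every iterate and for all $q$,

$$\big|\|\widehat{\mathcal J}q\|-\|\mathcal J_wq\|\big|\le\sqrt\rho\,|q|.\tag{9}$$

*The proximal step.* By duality, $\operatorname{prox}(c)=c-\mathcal J_wp^*/\rho$, where $p^*$ minimizes

$$R(p)=\frac1{2\rho}\|\mathcal J_wp\|^2+\frac1n\sum_{i,y}p_{iy}\big(\log p_{iy}-\langle a_{iy},c\rangle-b_{iy}\big).$$

Let $\widehat R$ be the same function with $\widehat{\mathcal J}$ in place of $\mathcal J_w$. With $q=p-p'$, the divergence $B_R(p,p')$ is $\|\mathcal J_wq\|^2/(2\rho)$ plus the average Kullback-Leibler divergence. The latter is at least $|q|^2/2$. Hence (9) gives $\frac13B_{\widehat R}\le B_R\le3B_{\widehat R}$.

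Under these inequalities, the mirror step

$$p^+=\arg\min_{p'}\big\{\langle\nabla R(p),p'\rangle+3B_{\widehat R}(p',p)\big\}$$

satisfies $B_{\widehat R}(p^*,p^+)\le\frac89B_{\widehat R}(p^*,p)$ (Lu et al., 2018). Each step takes $O(1)$ passes. At the uniform distributions the divergence is $O(H+1/\rho)$, and $\|\mathcal J_w(p-p^*)\|^2\le6\rho B_{\widehat R}(p^*,p)$. So (5) is solved to inverse-polynomial accuracy in $\widetilde O(1)$ passes.

*Total complexity.* Run the phases of Sec. 3.2 with this proximal step. The walks and initial gradient steps are no longer needed. By Lemma 10(i), each model costs $\widetilde O(\sqrt{\rho H\kappa})$ passes. By the path length bound of Lemma 5, there are $O(1+N/\sqrt{\rho\kappa})$ sketches. The total is

$$\widetilde O\Big(N\sqrt{\rho H\kappa}+\frac{NH}{\rho^{3/2}\sqrt\kappa}+\frac H\rho\Big),$$

and $\rho=H^{1/4}\kappa^{-1/2}$ gives the claim. ∎

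The dual of the mirror step is a $k$-dimensional problem of the form (2), whose scores are linear combinations of stored potentials. Solving it requires marginal inference on those potentials but no use of the network. Thm. 4 does not count this work.

## 6 Future Directions

Up to logarithmic factors and powers of $H$, the exp oracle is as good as any mergeable oracle for deep structured prediction, and its complexity has three regimes in $n$. Several questions remain. We have not determined the optimal power of $H$. Thm. 3 allows any polynomial number of bits but does not cover exact real answers. The optimal exponent for passes lies between $2$ and $5/2$. Finally, our algorithms store a preconditioner or a sketch, and we do not know whether the same rates are possible with memory linear in $d$.

## Appendix A: Proof of Lemma 9

By Lemma 8(i), a finite difference of gradients gives a product with $Q(x')$ to any desired accuracy. Let $X=M^{-1/2}Q(x')M^{-1/2}$ and $\gamma'=\gamma+\theta$.

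*Few eigenvalues are wrong.* The matrix $\frac2\theta Z$ of Lemma 8(ii) is at most $\theta\rho I$ on a subspace of codimension at most $2h^2/(\theta^2\rho)$. Apply this in both directions between $x$ and $x'$. By the min-max principle, all but $4h^2/(\theta^2\rho)$ eigenvalues of $X$ lie in $[e^{-\gamma'},e^{\gamma'}]$. All eigenvalues and their inverses are at most $e(1+1/\rho)$. Hence the potential

$$\Psi=\sum_j\big(|\log\lambda_j(X)|-\gamma'\big)_+$$

is initially $\widetilde O(h^2/\rho)$. To start from scratch, take $M=\rho I$ and $\gamma=0$. The trace bound then gives $\Psi\le1/\rho$.

*One update.* Let $v$ be a unit vector in the span of the eigenvectors of $X$ with eigenvalues at least $e^{\gamma'+\theta}$. Replace $M$ by

$$M^{1/2}\big(I+(e^\theta-1)vv^\top\big)M^{1/2}.$$

The eigenvalues outside this span do not change. Those inside are multiplied by factors in $[e^{-\theta},1]$ whose product is $e^{-\theta}$. So $\Psi$ falls by $\theta$. The same holds for eigenvalues at most $e^{-\gamma'-\theta}$, with $e^{-\theta}$ in the update.

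If $v$ is only within $\eta$ of the span, each log-eigenvalue changes by an additional $O(\eta)$. With $\eta=c\theta/d$, the potential still falls by at least $\theta/2$.

*Finding the direction.* Run $\widetilde O(1/\theta)$ power iterations on $X$ from a Gaussian vector. With high probability, the resulting $v$ is within $\eta$ of the span of the eigenvectors with eigenvalues at least $e^{-\theta}\lambda_{\max}$. If $v^\top Xv\ge e^{\gamma'+2\theta}$, update and start again.

Otherwise $\lambda_{\max}\le e^{\gamma'+4\theta}\le e$, and we run the power method on $3I-X$. This gives $v$ within $\eta$ of the span of the eigenvectors with eigenvalues at most $\lambda_{\min}+\theta/4$, and $v^\top Xv\le\lambda_{\min}+\theta/3$. If $v^\top Xv\le e^{-\gamma'-2\theta}$, those eigenvalues are at most $e^{-\gamma'-\theta}$, so we update and start again.

If neither test applies, the spectrum of $X$ lies in $[e^{-\gamma'-4\theta},e^{\gamma'+4\theta}]$, and $M$ is $(\gamma+5\theta)$-accurate at $x'$. There are at most $2\Psi/\theta$ updates, with $\Psi$ at its initial value. ∎

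## Appendix B: Smoothness of the Hard Instance

The first two terms of $S$ have bounded block-diagonal Hessians. Write the third as $U=\sum_k\omega_k\phi_k$, with $\phi_k=\phi(\langle\iota_k,x_k\rangle)$. It is affine in each $\sigma_k$ and each $\phi_k$, and

$$\frac{\partial U}{\partial\phi_l}=\omega_l,\qquad\frac{\partial U}{\partial\sigma_l}=(U_{>l}-\phi_l)\prod_{i<l}\sigma_i,$$

where $U_{>l}\in[-3,3]$ depends only on later stages. The diagonal blocks of $\nabla^2U$ are therefore bounded.

The function $1-\sigma_k$ is nonnegative with bounded Hessian, so $\|\nabla\sigma_k\|^2\le C(1-\sigma_k)$. For $k<l$, the block $(k,l)$ of $\nabla^2U$ is

$$\Big(\prod_{i<l,\ i\ne k}\sigma_i\Big)\,\nabla\sigma_k\,\big((U_{>l}-\phi_l)\nabla\sigma_l+(1-\sigma_l)\nabla\phi_l\big)^\top .$$

Its squared norm is at most $C(1-\sigma_k)(1-\sigma_l)\prod_{i<l,\,i\ne k}\sigma_i$. Apart from $C$, this is the probability that independent trials with success probabilities $\sigma_i$ have their first two failures at $k$ and $l$. These probabilities sum to at most 1. The off-diagonal part of $\nabla^2U$ thus has bounded Frobenius norm, and $S$ is $L_0$-smooth for an absolute constant $L_0$. ∎
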